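\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\fin}{\hfill$\diamond$}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Experiments versus Time Horizon in Sparse Max-Plus Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many max-plus measurements make every $k$-sparse vector of length $n$ the unique sparsest solution of its own max-plus equation. The finite components of the vector lie in $[0,1]$, and those of the measurement matrix lie in $[0,H]$. In system identification, the measurements are experiments and $H$ is the time horizon within which the machines must be started. For every fixed $k\ge3$, we prove that the answer is $\Theta(\log n/\log H+\log\log n)$, uniformly in $H\ge3$. We also locate a critical sparsity, which is about $\log\log H$ unless $H$ is very large. Below it, the constant in our formula lies between $\Omega(2^k)$ and $O(k2^k)$. Well above it, the horizon saves at most a factor $O(\log k)$ over the $O(k^2\log n)$ measurements of binary group testing. The main step is a construction that attains Spencer's bound for suitable permutations with only $n^{1/\log\log n}$ distinct ranks instead of $n$. The lower bounds hold for every decoder. Finally, we show that the same upper bounds hold under bounded noise, with the sparsest approximate solution finding the exact support.
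\end{abstract}

\section{Introduction}
Max-plus algebra describes processes in which an event waits for the last of several others \citep{Cuni79,BCOQ92}. A basic example is a production process whose machines start at times $\vct u$ and whose products are finished at times $\vct G\boxplus\vct u$ \citep{Butk10}. The finite elements of $\vct G$ are processing times. An element $-\infty$ indicates that a product does not need a machine.

\citet{TM19} introduced sparsity in this setting, and proposed to identify $\vct G$, including its $-\infty$ elements, by computing sparsest solutions of max-plus equations. They gave a sufficient condition for success and observed that it holds for inputs with a large diagonal. Known bounds on the processing times tell us how large the diagonal should be. This design spends one experiment on each of the $n$ machines, even if every product needs only three of them.

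Here we ask how few experiments are enough when such bounds are known. The answer depends on a second resource, namely time. If the starting times are far apart, then each product reveals the last of its machines to start, and we are free to choose the starting order. However, a complete order takes time proportional to $n$. With a shorter horizon, many machines have to start almost together, and they can hide one another.

We obtain the following results.
\begin{enumerate}[i)]
\item For fixed sparsity $k\ge3$, the least number of experiments with horizon $H$ has order $\log n/\log H+\log\log n$. We also bound the dependence on $k$, which changes from exponential to polynomial at a critical sparsity (Theorem~\ref{thm:main}).
\item Up to constant factors, the design problem is equivalent to a combinatorial problem about rankings with ties (Theorem~\ref{thm:equiv}). Hence the sparsest solution, which is not told the bounds, does nearly as well as any decoder which is.
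\item We solve this combinatorial problem, for fixed $k$ and up to a constant factor, for every number of ranks (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We give designs with the same size bounds for which the sparsest approximate solution tolerates noise (Theorem~\ref{thm:noise}). \citet{TM19} saw such stability in a numerical example and left its analysis open.
\end{enumerate}

Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:problem} states the problem and its answer. Section~\ref{sec:exact} treats exact recovery and Section~\ref{sec:noise} treats noise. Section~\ref{sec:application} returns to system identification, and Section~\ref{sec:conclusion} lists what remains open. Quoted results are collected in Appendix~A and proofs in Appendix~B.

\subsection{Related Work}
Input design for max-plus systems of known structure was studied by \citet{SKDV06}. The sparse approximation framework of \citet{TM19} was extended to other norms by \citet{TTM20}.

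The closest measurement model is the tropical group testing of \citet{WGV22}, where the unknown values are unbounded. They determine the effect of a bounded horizon for $k=1$, give designs with about $\log n$ tests for $k=2$, and give conditions for general $k$. They also show that about $4k\log n/\log H$ \emph{adaptive} tests suffice for integer data. We borrow their idea of reading an index from the difference of two measurements. In the cascaded group testing of \citet{MKB24}, a test is an ordered list and returns its first defective item; see also \citet{MKJ26}. This corresponds to an unlimited horizon in our problem.

Our combinatorial problem is that of the $q$-dimension of two layers of the Boolean lattice (see \citealp{Lewis20}, for this notion), where $q$ is the number of ranks. Its two extreme cases are classical. The case $q=2$ is that of cover-free families \citep{KS64}. There, the number of rows lies between $\Omega(k^2\log n/\log k)$ and $O(k^2\log n)$ \citep{DR82,Furedi96}. The case $q=n$ is that of the suitable permutations of \citet{Dushnik50}. There, \citet{Spencer71} gives the upper bound $O(k2^k\log\log n)$. \citet{Kierstead96} proved the lower bound $\Omega(2^k\log\log n)$ for $k$ below $\log\log n-\log\log\log n$, and a bound of cover-free type for larger $k$.

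We know of no earlier determination of the order of growth between these extremes. For fixed $k$, hashing the $n$ items into $q\le n$ classes and then applying Spencer's permutations gives $O(\log n\cdot\log\log q/\log q)$ rows. Theorem~\ref{thm:upper} replaces this product by a sum. At $q=n^{1/\log\log n}$, for instance, it lowers $(\log\log n)^2$ to the optimal $\log\log n$. The construction builds on the lexicographic orders in \citet{Spencer71}. Theorem~\ref{thm:lower} extends Kierstead's lower bounds to all $q$, using repeated halving in the spirit of \citet{KlSp73} and \citet{Kierstead96}. We claim no improvement at $q=2$ or $q=n$.

\section{Notation and Background}\label{sec:background}
Logarithms are to base $2$, and $J=\{1,\dots,n\}$ is the set of column indices. The letters $c,C$ denote positive absolute constants. We write $\binom{m}{\le s}$ for the number of subsets of size at most $s$ of an $m$-element set.

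\subsection{Max-Plus Equations and Sparsest Solutions}
Let $\Rmax=\mathbb R\cup\{-\infty\}$. For $\vct A\in\Rmax^{m\times n}$ and $\vct x\in\Rmax^n$, put
\[
[\vct A\boxplus\vct x]_i=\max_{j\in J}\,(A_{ij}+x_j),\qquad \supp(\vct x)=\{j\in J:x_j\ne-\infty\}.
\]
Following \citet{TM19}, a \emph{sparsest solution} is an optimal point of
\begin{equation}\label{eq:exact}
\min_{\vct x\in\Rmax^n}|\supp(\vct x)|\quad\text{subject to}\quad\vct A\boxplus\vct x=\vct b,
\end{equation}
and a \emph{sparsest $\epsilon$-approximate solution} is an optimal point of
\begin{equation}\label{eq:approx}
\min_{\vct x\in\Rmax^n}|\supp(\vct x)|\quad\text{subject to}\quad\|\vct b-\vct A\boxplus\vct x\|_1\le\epsilon,\quad\vct A\boxplus\vct x\le\vct b.
\end{equation}
For finite $\vct A$ and $\vct b$, the \emph{principal solution} is given by $\bar x_j=\min_i(b_i-A_{ij})$. Directly from this formula, $\vct A\boxplus\vct x\le\vct b$ holds if and only if $\vct x\le\bar{\vct x}$.

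\subsection{Suitable Matrices}
\begin{definition}
Let $\vct B$ be a matrix with $n$ columns, and let $j\in S\subseteq J$. Column $j$ \textbf{wins} row $i$ within $S$ if $B_{ij}>B_{il}$ for all $l\in S\setminus\{j\}$. The matrix is \textbf{$k$-suitable} if, whenever $|S|\le k$, every $j\in S$ wins some row within $S$. We denote by $N(n,k,q)$ the least number of rows of a $k$-suitable matrix with elements in $\{0,\dots,q-1\}$.\fin
\end{definition}
We call the members of $S\setminus\{j\}$ the \emph{rivals} of $j$. Each row is a ranking of the columns with $q$ ranks, and a tie does not count as a win.

\section{Problem Statement}\label{sec:problem}
Suppose that the finite components of the unknown vector lie in a known interval. After a shift and a change of the time unit, this interval is $[0,1]$. We therefore consider the class
\[
Z_k=\{\vct z\in\Rmax^n:\ 1\le|\supp(\vct z)|\le k,\ \ z_j\in[0,1]\text{ for all }j\in\supp(\vct z)\}.
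\]
A matrix $\vct A\in\Rmax^{m\times n}$ has \emph{horizon} $H$ if its finite elements lie in $[0,H]$. It \emph{recovers} $Z_k$ if every $\vct z\in Z_k$ is the unique optimal point of~\eqref{eq:exact} for $\vct b=\vct A\boxplus\vct z$. Note that the minimization in~\eqref{eq:exact} is over all of $\Rmax^n$.

\begin{problem}[Experiment Design]
Find the least number $M(n,k,H)$ of rows of a matrix with horizon $H$ that recovers $Z_k$.
\end{problem}

\begin{remark}
Without bounds on the components, at least $\log n$ rows are needed for $k\ge2$, whatever the horizon. Indeed, if columns $j$ and $l$ are finite in the same rows, then a sufficiently small $z_j$ is invisible next to $z_l=0$.
\end{remark}

The answer is expressed through the quantities
\begin{equation}\label{eq:lambda}
\Lambda_H=\frac{\log n}{\log H}+\log\log n,\qquad k_H=\log\frac{\log n}{\Lambda_H}.
\end{equation}
We call $k_H$ the \emph{critical sparsity}. It is within $1$ of $\min\{\log\log H,\ \log\log n-\log\log\log n\}$.

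\begin{theorem}\label{thm:main}
Let $k\ge3$, $H\ge3$ and $n\ge(k+1)^4$.
\begin{enumerate}[i)]
\item If $k\le k_H+2$, then
\[
c\,2^k\Lambda_H\le M(n,k,H)\le C\,k2^k\Lambda_H.
\]
\item If $k\ge k_H+2$, then
\[
c\,\frac{(k-k_H)^2}{\log(k-k_H)}\,\log n\le M(n,k,H)\le C\,k^2\log n.
\]
\end{enumerate}
Each upper bound is valid in both ranges. The lower bounds apply to every matrix with horizon $H$ for which $\vct z\mapsto\vct A\boxplus\vct z$ is injective on $Z_k$.\fin
\end{theorem}

Since $\Lambda_H\le2\log n$, we obtain the order of growth for fixed sparsity.
\begin{corollary}\label{cor:fixed}
For fixed $k\ge3$ and $n\to\infty$, uniformly in $H\ge3$,
\[
M(n,k,H)=\Theta\Big(\frac{\log n}{\log H}+\log\log n\Big).
\]
In particular, $O(\log\log n)$ measurements suffice if and only if $\log H=\Omega(\log n/\log\log n)$.\fin
\end{corollary}

Theorem~\ref{thm:main} also describes a threshold as $k$ grows. Fix $\delta>0$. If $k\le(1-\delta)k_H$, then $M\le Ck2^{k-k_H}\log n=o(\log n)$. If $k\ge(1+\delta)k_H$, then $M=\Omega(k^2\log n/\log k)$, whereas horizon $3$ already achieves $O(k^2\log n)$. A substantial saving thus requires a horizon that is doubly exponential in the sparsity.

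\section{Exact Recovery}\label{sec:exact}
Theorem~\ref{thm:main} follows from the three results of this section. The first reduces the problem to suitable matrices, and the other two bound their size.

\subsection{Reformulation with Suitable Matrices}
A component $z_j=0$ is visible among rivals equal to $1$ only if, in some row, column $j$ exceeds all of them by more than $1$. Hence rounding a successful design gives a suitable matrix. In the other direction, a row won by $j$ carries the value $z_j$ but not the index $j$. To transmit the index, we use each row $i$ of a suitable matrix $\vct B$ three times:
\begin{equation}\label{eq:triple}
A_{(i,p),j}=2B_{ij}+\frac{p\,j}{2n},\qquad p=0,1,2.
\end{equation}

\begin{theorem}\label{thm:equiv}
For $2\le k\le n$ and $H\ge3$,
\[
N\big(n,k,\lfloor H\rfloor+2\big)\le M(n,k,H)\le3N\big(n,k,\lfloor(H+1)/2\rfloor\big).
\]
The lower bound applies to every matrix with horizon $H$ that is injective on $Z_k$. The upper bound is achieved by~\eqref{eq:triple}, for which $\vct z\in Z_k$ can be computed from $\vct A\boxplus\vct z$ with a constant number of arithmetic operations per row.\fin
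\end{theorem}

\begin{remark}[Sparsity two]\label{rem:two}
Write $j-1$ in base $q$, and use each digit $a$ and its reflection $q-1-a$ as rows. This gives $N(n,2,q)\le2\lceil\log n/\log q\rceil$. The columns of a $2$-suitable matrix are distinct, so $N(n,2,q)\ge\lceil\log n/\log q\rceil$. Therefore $M(n,2,H)=\Theta(1+\log n/\log H)$, and the term $\log\log n$ first appears at $k=3$.
\end{remark}

\subsection{Construction with Few Ranks}
For an integer $q\ge2$, define $\Lambda_q$ and $k_q$ by~\eqref{eq:lambda} with $q$ in place of $H$.

\begin{theorem}\label{thm:upper}
For $k\ge2$, $q\ge2$ and $n\ge k+2$, we have $N(n,k+1,q)\le Ck2^k\Lambda_q$.\fin
\end{theorem}

The idea is as follows. We view a column as a word of about $\log q/(5k)$ long letters. A row hashes each letter to a short digit and reads the digits as one number smaller than $q$. To beat a rival, it is then enough to have the larger digit at the first position where the two words differ. A union bound thus has to range only over these positions and letters, which are far fewer than the tuples of columns. We also group the rows into blocks that share their hash functions and differ in which digits are reflected. Linear algebra over $\mathbb F_2$ then supplies a row in which all the relevant comparisons go the right way.

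\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Let $k\ge3$, $q\ge2$ and $n\ge(k+1)^4$. Then:
\begin{enumerate}[i)]
\item $N(n,k,q)\ge\min\{\tfrac12\log n,\ \tfrac1{64}2^k\Lambda_q\}$;
\item if $\kappa=k-k_q\ge6$, then $N(n,k,q)\ge\dfrac{\kappa^2\log n}{256\log\kappa}$.\fin
\end{enumerate}
\end{theorem}

Counting distinct columns gives only $\log n/\log q$ rows. The additional factor $2^k$ comes from the fact that, on a given set of rows, at most one column beats every other column by a strict majority. If there are few sets of rows, then some column never has this property. For that column, each new rival can be chosen to halve the set of rows that it still wins.

\section{Approximate Solution and Stable Recovery}\label{sec:noise}
Design~\eqref{eq:triple} needs measurements with precision of order $1/n$. The next design avoids this at the cost of one more unit of suitability.

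\begin{theorem}\label{thm:noise}
Let $\vct B$ be a $(k+1)$-suitable integer matrix, let $\eta\ge0$ and $g>1+2\eta$, and let
\[
\vct A=\begin{bmatrix}g\vct B\\2g\vct B\end{bmatrix}
\]
have $m$ rows, where the scaling is ordinary multiplication. Suppose that $\vct z\in Z_k$ has support $S$ and that $\|\vct b-\vct A\boxplus\vct z\|_\infty\le\eta$.
\begin{enumerate}[i)]
\item The principal solution satisfies $S=\{j:\bar x_j\ge-\eta\}$, and $|\bar x_j-z_j|\le\eta$ for $j\in S$.
\item If $2m\eta\le\epsilon<g-1-2\eta$, then the supports of the feasible points of~\eqref{eq:approx} are exactly the sets containing $S$. Every optimal point $\vct x^*$ has support $S$, and $|x^*_j-z_j|\le\eta+\epsilon$ for $j\in S$.\fin
\end{enumerate}
\end{theorem}

For $H\ge4$, take $g=\lfloor\sqrt H\rfloor$ and a matrix $\vct B$ with $q=\lfloor\sqrt H/2\rfloor+1$ ranks. Then $\vct A$ is an integer matrix with horizon $H$, and $H<4q^2\le q^4$. By Theorems~\ref{thm:upper} and~\ref{thm:binary}, we can have
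\[
m\le C\min\{k2^k\Lambda_H,\ k^2\log n\}.
\]
Thus a noise margin of order $\sqrt H$ changes only the constants in the upper bounds of Theorem~\ref{thm:main}.

\begin{remark}
Problem~\eqref{eq:approx} is NP-hard in general, but it is easy on these instances. One can threshold the principal solution. Alternatively, one can take any feasible support, such as the output of the greedy algorithm of \citet{TM19}, and delete indices for as long as it stays feasible. By part ii), the result is $S$.
\end{remark}

\section{Application to System Identification}\label{sec:application}
\subsection{Design of the Experiments}
Consider a process with $n$ machines in which each product needs between $1$ and $k$ of them, with processing times normalized to $[0,1]$. Every row of the system matrix $\vct G$ then belongs to $Z_k$. Let row $i$ of $\vct A$ list the starting times in experiment $i$. The observed completion times form the matrix $\vct A\boxplus\vct G^{\intercal}$, and each of its columns gives one instance of~\eqref{eq:exact}. So $M(n,k,H)$ experiments, chosen in advance, identify all dependencies and all processing times. This number does not depend on the number of products.

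\subsection{Numerical Example}
Take $n=1000$ and $k=2$, and let $B_{1j}=j-1$ and $B_{2j}=1000-j$ as in Remark~\ref{rem:two}. Design~\eqref{eq:triple} consists of six experiments. Suppose that a product needs machine $17$ for time $0.9$ and machine $640$ for time $0.2$. Its completion times are
\[
(1278.2,\ 1278.52,\ 1278.84)\qquad\text{and}\qquad(1966.9,\ 1966.9085,\ 1966.917).
\]
The increments $0.32$ and $0.0085$, multiplied by $2n$, give the indices $640$ and $17$. The processing times are then $1278.2-2\cdot639=0.2$ and $1966.9-2\cdot983=0.9$.

\section{Conclusion}\label{sec:conclusion}
For fixed sparsity, we determined up to a constant factor how the number of max-plus experiments trades against their time horizon. The sparsest solution attains this trade-off, and so does the sparsest approximate solution under noise.

The dependence on $k$ is not completely settled. Below the critical sparsity our bounds differ by a factor $O(k)$, as do the bounds of Spencer and Kierstead for permutations. Well above it they differ by a factor $O(\log k)$, as do the classical bounds for cover-free families. Just above it the gap can be of order $k^2$. It would also be useful to have an explicit version of Theorem~\ref{thm:upper} with small constants.

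\section*{Appendix A: Previous Results}
\begin{theorem}[Binary designs; see \citealp{Kierstead96,LS21}]\label{thm:binary}
For $2\le k\le n$, we have $N(n,k,2)\le\lceil ek^2\ln n\rceil$.\fin
\end{theorem}
This follows from a union bound when the elements are independent and equal to $1$ with probability $1/k$. We also use the following form of the Chernoff bound.
\begin{theorem}\label{thm:chernoff}
If $X$ is a binomial random variable with mean at least $\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$.\fin
\end{theorem}

\section*{Appendix B: Proofs}
\subsection*{Proof of Theorem~\ref{thm:main}}
We use Theorems~\ref{thm:equiv}--\ref{thm:lower}, which are proved below.

For the upper bounds, let $q=\lfloor(H+1)/2\rfloor\ge2$. Then $H<2q+1\le q^3$, so $\Lambda_q\le3\Lambda_H$. Theorem~\ref{thm:equiv} gives $M\le3N(n,k,q)$. Now apply Theorem~\ref{thm:upper} with $k-1$ in place of $k$, or Theorem~\ref{thm:binary}.

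For the lower bounds, let $q=\lfloor H\rfloor+2$. Then $H\le q\le H^2$, so
\[
\Lambda_H/2\le\Lambda_q\le\Lambda_H,\qquad k_H\le k_q\le k_H+1.
\]
By Theorems~\ref{thm:equiv} and~\ref{thm:lower}\,i), an injective matrix has at least $\min\{\frac12\log n,\frac1{128}2^k\Lambda_H\}$ rows. Recall that $2^k\Lambda_H=2^{k-k_H}\log n$. If $k\le k_H+2$, the minimum is its second term, which proves i). If $2\le k-k_H\le7$, the minimum is at least $\frac1{32}\log n$, which proves ii) in this range. If $k-k_H>7$, then Theorem~\ref{thm:lower}\,ii) applies with $k-k_H-1\le\kappa\le k-k_H$.\qed

\subsection*{Proof of Theorem~\ref{thm:equiv}}
First, let $\vct A$ have horizon $H$ and be injective on $Z_k$. Put $B_{ij}=\lfloor A_{ij}\rfloor+1$ if $A_{ij}$ is finite, and $B_{ij}=0$ otherwise. This matrix has at most $\lfloor H\rfloor+2$ ranks. Let $j\in S$ with $2\le|S|\le k$. Let $\vct z$ equal $1$ on $S\setminus\{j\}$ and $-\infty$ elsewhere, and obtain $\vct z'$ from it by setting $z'_j=0$. Their images differ in some row $i$. In that row $A_{ij}$ is finite, and $A_{ij}>A_{il}+1$ for all $l\in S\setminus\{j\}$. So $j$ wins row $i$ of $\vct B$ within $S$, and $\vct B$ is $k$-suitable.

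Second, let $\vct B$ be $k$-suitable with $q=\lfloor(H+1)/2\rfloor$ ranks, and define $\vct A$ by~\eqref{eq:triple}. Its elements lie in $[0,2q-1]\subseteq[0,H]$. Let $\vct z\in Z_k$ have support $S$, and put $\vct b=\vct A\boxplus\vct z$. Fix $j\in S$ and a row $i$ that $j$ wins within $S$. Every rival $l$ satisfies $A_{(i,p),l}+z_l\le2(B_{ij}-1)+1+1=2B_{ij}$. Hence
\[
b_{(i,p)}=2B_{ij}+z_j+\frac{pj}{2n},\qquad p=0,1,2.
\]
Let $\vct x\in\Rmax^n$ be any solution of $\vct A\boxplus\vct x=\vct b$, and let $l\in J$ attain the maximum in row $(i,1)$. The function $p\mapsto b_{(i,p)}-A_{(i,p),l}-x_l$ is affine with slope $(j-l)/(2n)$. It vanishes at $p=1$ and is nonnegative at $p=0$ and $p=2$. So its slope is zero, which gives $l=j$ and $x_j=z_j$. Thus every solution agrees with $\vct z$ on $S$, and $\vct z$ is the unique sparsest solution.

To decode, keep those $i$ for which $b_{(i,0)},b_{(i,1)},b_{(i,2)}$ form an arithmetic progression. For such an $i$, let $j\in S$ attain the maximum in $[\vct A\boxplus\vct z]_{(i,1)}$. The same argument about slopes gives $j=2n(b_{(i,1)}-b_{(i,0)})$ and $z_j=b_{(i,0)}-2B_{ij}$. Every $j\in S$ is found in this way, from a row that it wins.\qed

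\subsection*{Proof of Theorem~\ref{thm:upper}}
We may assume $q\le n$, since $N$ is nonincreasing in $q$ and $\Lambda_n\le2\log\log n\le2\Lambda_q$. If $q<2^{5k}$, then $k2^k\Lambda_q\ge\frac152^k\log n$, and Theorem~\ref{thm:binary} is enough. So assume $2^{5k}\le q\le n$, and set
\[
Q=2^{5k},\qquad r=\Big\lfloor\frac{\log q}{5k}\Big\rfloor,\qquad\lambda=\Big\lceil\max\Big\{\frac{\log n}{kr},\ \log(2r)\Big\}\Big\rceil.
\]
We have $kr\ge\frac1{10}\log q$ and $2r\le\log n$, so $\lambda\le11\Lambda_q$. Let $\Omega$ be an alphabet of $2^{k\lambda}$ letters. As $|\Omega|^r\ge n$, we can identify the columns with distinct words $j=(j_1,\dots,j_r)\in\Omega^r$.

\paragraph{The random matrix.}
For $u\in\{0,\dots,k-1\}$, a \emph{block of type $u$} is generated as follows. For each position $t\in\{1,\dots,r\}$, choose a function $f_t:\Omega\to\{0,\dots,Q-1\}$ and a vector $v_t\in\mathbb F_2^{k-u}$, all uniformly and independently. The block has one row for each $w\in\mathbb F_2^{k-u}$. Its element in row $w$ and column $j$ is the $r$-digit number in base $Q$ whose $t$-th most significant digit is
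\[
\begin{cases}f_t(j_t),&\text{if }\langle v_t,w\rangle=0,\\ Q-1-f_t(j_t),&\text{if }\langle v_t,w\rangle=1.\end{cases}
\]
All elements are smaller than $Q^r\le q$. Put
\[
D_u=12(u+1)\lambda,\qquad R_u=\big\lceil16kD_u(3/2)^u\big\rceil\le17kD_u(3/2)^u.
\]
The matrix $\vct B$ consists of $R_u$ independent blocks of type $u$, for each $u$. Its number of rows is
\[
\sum_{u=0}^{k-1}2^{k-u}R_u\le204\,k2^k\lambda\sum_{u\ge0}(u+1)(3/4)^u=3264\,k2^k\lambda.
\]
It remains to show that $\vct B$ is $(k+1)$-suitable with positive probability.

\paragraph{Patterns.}
A \emph{pattern of type $u$} consists of:
\begin{enumerate}[a)]
\item a set $T$ of $k-u$ positions;
\item positive integers $n_t$, $t\in T$, with sum at most $k$;
\item for each $t\in T$ with $n_t\ge2$, a letter $a_t$ and a set $Y_t\subseteq\Omega\setminus\{a_t\}$ of size $n_t$.
\end{enumerate}
We call the positions in c) \emph{crowded}. No letters are recorded at the other positions. Since $\sum_{t\in T}(n_t-1)\le u$, and $n_t+1\le3(n_t-1)$ at crowded positions, at most $3u$ letters are recorded. Using $2r\le2^\lambda$, the number of patterns of type $u$ is therefore at most
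\begin{equation}\label{eq:patterns}
r^k\,2^k\,|\Omega|^{3u}\le2^{(3u+1)k\lambda}.
\end{equation}

A block of type $u$ \emph{fits} a pattern of type $u$ if two conditions hold. The first is that the vectors $v_t$, $t\in T$, are linearly independent. The second is that, at each crowded $t$, the value $f_t(a_t)$ is either strictly above all of $f_t(Y_t)$ or strictly below all of it.

The first condition has probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Independently of it, with probability at least $1-k^2/Q\ge1/2$, the function $f_t$ is injective on $\{a_t\}\cup Y_t$ for every crowded $t$. Given this, the induced orders are uniform and independent. The second condition then has probability
\[
\prod_{t\text{ crowded}}\frac2{n_t+1}\ge\prod_{t\text{ crowded}}(2/3)^{n_t-1}\ge(2/3)^u,
\]
by Bernoulli's inequality. So a block fits with probability at least $\frac18(2/3)^u$, and the expected number of fitting blocks is at least $2kD_u$.

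\paragraph{Two likely events.}
We claim that, with positive probability, the following hold for all $u$.
\begin{enumerate}
\item[(E1)] Every pattern of type $u$ is fitted by more than $kD_u$ blocks of type $u$.
\item[(E2)] For every position $t$ and all letters $a\ne a'$, fewer than $D_u$ blocks of type $u$ have $f_t(a)=f_t(a')$.
\end{enumerate}
Fix $u$. By Theorem~\ref{thm:chernoff}, a given pattern violates (E1) with probability at most $e^{-kD_u/4}\le2^{-3(u+1)k\lambda}$. By~\eqref{eq:patterns}, (E1) fails with probability at most $2^{-2k\lambda}$. A given triple $(t,a,a')$ violates (E2) with probability at most
\[
\binom{R_u}{D_u}Q^{-D_u}\le\Big(\frac{17e\,k(3/2)^{k-1}}{2^{5k}}\Big)^{D_u}\le2^{-kD_u}\le2^{-12k\lambda},
\]
where we used $17e\,k(3/2)^{k-1}\le2^{4k}$ for $k\ge2$. There are at most $r|\Omega|^2\le2^{3k\lambda}$ triples. Summing over $u$, the total probability of failure is at most $k(2^{-2k\lambda}+2^{-9k\lambda})<1$. This proves the claim.

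\paragraph{Suitability.}
Assume (E1) and (E2). Consider a column $j$ and a nonempty set of at most $k$ rivals. For a rival $l$, let $t(l)$ be the first position where $l$ differs from $j$. Let $T$ be the set of these positions, and for $t\in T$ put
\[
a_t=j_t,\qquad Y_t=\{l_t:\ l\text{ is a rival with }t(l)=t\},\qquad n_t=|Y_t|.
\]
These data determine a pattern of type $u=k-|T|$. By (E1), more than $kD_u$ blocks fit it. At a position $t\in T$ that is not crowded, $Y_t$ is a single letter. By (E2), fewer than $D_u$ of the blocks give this letter the same value as $a_t$. There are at most $k$ such positions, so some fitting block has none of these collisions.

In that block, for every $t\in T$, the value $f_t(j_t)$ is strictly above all of $f_t(Y_t)$ or strictly below all of it. By linear independence, there is a $w$ with $\langle v_t,w\rangle=0$ at positions of the first kind and $\langle v_t,w\rangle=1$ at positions of the second kind. In row $w$, each rival $l$ has the same digits as $j$ before position $t(l)$, and a strictly smaller digit at $t(l)$. Hence $j$ wins this row.\qed

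\subsection*{Proof of Theorem~\ref{thm:lower}}
Both parts follow from one lemma.
\begin{lemma}\label{lem:halving}
Let $\vct B$ be a $k$-suitable $m\times n$ matrix with $q$ ranks. Let $t,u,h,d\ge0$ and $s\ge1$ be integers, and put $\beta=\min\{q^d,2^{2^d}\}$. If
\[
t+u+h\le k-3,\qquad s<2^h(d+1),\qquad n>t+\binom m{\le s}(1+\beta),
\]
then $m>(t+1)(u+2)s/2$.\fin
\end{lemma}
\begin{proof}
For distinct columns $j,l$, let $W(j,l)=\{i:B_{ij}>B_{il}\}$. The sets $W(j,l)$ and $W(l,j)$ are disjoint. For a set $P$ of rows, say that
\begin{itemize}
\item $j$ \emph{leads} on $P$ if $|P\cap W(j,l)|>|P|/2$ for all $l\ne j$;
\item $j$ \emph{resists} on $P$ if $P\cap W(j,l)\cap W(j,l')\ne\emptyset$ for all $l,l'\ne j$, possibly equal.
\end{itemize}
By disjointness, at most one column leads on $P$.

If $|P|\le d$, then at most $\beta$ columns resist on $P$. Indeed, resisting columns have distinct restrictions to $P$, which gives the bound $q^d$. For the other bound we use a standard argument from the dimension theory of complete graphs (cf.\ \citealp{HM99}). Let $\mathcal F_j=\{P\cap W(j,l):l\ne j\}$. If $j$ resists, then any two members of $\mathcal F_j$ intersect. If also $\mathcal F_j=\mathcal F_l$ for some $l\ne j$, then $\mathcal F_j$ contains the disjoint sets $P\cap W(j,l)$ and $P\cap W(l,j)$, which is impossible. So resisting columns have distinct families, and there are at most $2^{2^d}$ families.

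Call a column \emph{ordinary} if it leads on no set of at most $s$ rows and resists on no set of at most $\min\{s,d\}$ rows. By the hypothesis on $n$, we can choose $t+1$ ordinary columns. Each row is won by at most one of them within their set. So one of them, say $j$, wins at most $m/(t+1)$ rows against the other $t$.

Suppose that $m\le(t+1)(u+2)s/2$. We add further rivals one at a time, and let $P$ denote the set of rows that $j$ wins against all rivals so far. Initially $|P|\le s+us/2$.
\begin{enumerate}[a)]
\item While $|P|>s$, choose $s$ rows of $P$. Since $j$ does not lead on them, one more rival removes at least $s/2$ rows from $P$. After at most $u$ such steps, $|P|\le s$.
\item Now $j$ does not lead on $P$ or on any of its subsets, so each further rival can remove at least half of $P$. After $h$ steps, $|P|\le s/2^h<d+1$.
\item Now $|P|\le\min\{s,d\}$, so $j$ does not resist on $P$. Two more rivals make $P$ empty.
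\end{enumerate}
We used at most $t+u+h+2\le k-1$ rivals, which contradicts $k$-suitability.
\end{proof}

Let $m=N(n,k,q)$ and $L=\log n\ge8$. In both parts we take
\[
d=\Big\lfloor\max\Big\{\frac L{4\log q},\ \log L-2\Big\}\Big\rfloor.
\]
Then $\beta\le n^{1/4}$. Since $\log L-2\ge\frac14\log L$, we also have $d+1>\Lambda_q/8$. Moreover, $k\le n^{1/4}$ and $n^{1/4}+n^{1/2}+n^{3/4}<n$. So the third hypothesis of Lemma~\ref{lem:halving} holds whenever $t\le k$ and $\binom m{\le s}\le n^{1/2}$.

To prove i), suppose that $m<L/2$ and $m<2^k\Lambda_q/64$. Then $2^m\le n^{1/2}$ and $m<2^{k-3}(d+1)$. The lemma with $t=u=0$, $h=k-3$ and $s=m$ gives $m>m$, a contradiction.

To prove ii), note that $\Lambda_q\le2L$. Hence $k_q\ge-1$, so $\kappa\le k+1$ and $n\ge\kappa^4$. Set
\[
s=\Big\lfloor\frac L{4\log\kappa}\Big\rfloor\ge1,\qquad h=\lfloor k_q\rfloor+1\ge0,\qquad t=u=\Big\lfloor\frac{k-3-h}2\Big\rfloor.
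\]
We have $2^h(d+1)>2^{k_q}\Lambda_q/8=L/8\ge s$. Also $k-3-h\ge\kappa-4\ge2$, so $t+1\ge(\kappa-3)/2\ge\kappa/4$. Suppose that $m\le\kappa^2s/32$. As $\kappa^2/32\ge1$, the usual binomial estimate gives
\[
\binom m{\le s}\le\Big(\frac{e\kappa^2}{32}\Big)^s\le\kappa^{2s}\le n^{1/2}.
\]
The lemma then gives $m>(\kappa/4)^2s/2=\kappa^2s/32$, a contradiction. Therefore $m>\kappa^2s/32$, and $s\ge L/(8\log\kappa)$ yields the stated bound.\qed

\subsection*{Proof of Theorem~\ref{thm:noise}}
For a row $i$ of $\vct B$, put $\tau_i=\max_{j\in S}B_{ij}$. Let $b_i$ and $b'_i$ be the corresponding measurements in the upper and lower halves of $\vct A$. Then
\begin{equation}\label{eq:range}
b_i\ge g\tau_i-\eta,\qquad b'_i\le2g\tau_i+1+\eta.
\end{equation}

First, we prove i). Let $j\in S$. From $\vct b\ge\vct A\boxplus\vct z-\eta$ we get $\bar x_j\ge z_j-\eta$. Let $i(j)$ be a row that $j$ wins within $S$. Since $g>1$, column $j$ attains the maximum of $\vct A\boxplus\vct z$ in this row, so
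\begin{equation}\label{eq:win}
|b_{i(j)}-gB_{i(j),j}-z_j|\le\eta.
\end{equation}
Thus $\bar x_j\le z_j+\eta$. Now let $l\notin S$, and put $\delta_l=\max_i(B_{il}-\tau_i)$. Column $l$ wins some row within $S\cup\{l\}$, so $\delta_l\ge1$. Taking a row that attains $\delta_l$ in the lower half of $\vct A$, we obtain from~\eqref{eq:range}
\begin{equation}\label{eq:outside}
\bar x_l\le1+\eta-2g\delta_l<-\eta.
\end{equation}

Second, we prove ii). Given $T\supseteq S$, let $\vct x$ equal $\bar{\vct x}$ on $T$ and $-\infty$ elsewhere. Then $\vct z-\eta\le\vct x\le\bar{\vct x}$, so $\vct b-2\eta\le\vct A\boxplus\vct x\le\vct b$. Since $2m\eta\le\epsilon$, this point is feasible.

Conversely, let $\vct x$ be feasible, so that $\vct x\le\bar{\vct x}$. Fix $j\in S$ and $i=i(j)$. We claim that, for all $l\ne j$,
\[
gB_{il}+x_l\le g\tau_i-g+1+\eta.
\]
For $l\in S$ this follows from $B_{il}\le\tau_i-1$ and $\bar x_l\le1+\eta$. For $l\notin S$ it follows from $B_{il}\le\tau_i+\delta_l$ and~\eqref{eq:outside}. By~\eqref{eq:range}, the right-hand side is at most $b_i-(g-1-2\eta)<b_i-\epsilon$. But the residual in row $i$ is at most $\epsilon$, so $gB_{ij}+x_j\ge b_i-\epsilon$. With~\eqref{eq:win} and part i), this gives
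\[
z_j-\eta-\epsilon\le x_j\le z_j+\eta.
\]
In particular, $S\subseteq\supp(\vct x)$. The statements about optimal points follow.\qed

\end{document}
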